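\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\u{\mathbf{u}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\dis{\displaystyle}

\begin{document}
\title[A lower bound for a polynomial on a ball]{A direct proof of the geometric programming lower bound for a polynomial on a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghasemi, Lasserre and Marshall [Comput. Optim. Appl. 57 (2014), pp.~387--402] showed that a certain geometric program yields a lower bound for a real polynomial of degree at most $2d$ on the ball $\{\x\in\R^n:\sum x_i^{2d}\le M\}$. We prove their theorem, for the same program and with no added hypothesis, by applying the arithmetic--geometric mean inequality once to each non-square term and adding the results. The proof needs no sums of squares representation, no previously known global bound, no optimization over a Lagrange multiplier and no relaxation of equality constraints.
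\end{abstract}

\maketitle

\section{Introduction}

Geometric programming provides lower bounds for sparse polynomials whose degree or number of variables is too large for the semidefinite relaxations of \cite{lasserre}. Ghasemi and Marshall \cite{gm12} obtained such a bound $f_{\rm gp}$ on $\R^n$. Ghasemi, Lasserre and Marshall \cite[Theorem 2.4]{glm} then obtained a bound $f_{{\rm gp},M}$ on the ball $\sum_i x_i^{2d}\le M$. The routes to the latter bound that we know of are the following.
\begin{itemize}
\item The original proof applies the global bound to the Lagrangians $f-\lambda(M-\sum_i x_i^{2d})$. It restricts the range of $\lambda$, turns the maximization over $\lambda$ into a program with posynomial equality constraints, and shows by an iterative adjustment that these may be relaxed. The global bound itself is proved in \cite{gm12} by homogenizing and applying a sums of squares criterion. That criterion rests on a theorem of Fidalgo and Kova\v{c}ec \cite{fk}, and in turn on the Hurwitz--Reznick theorem \cite{hurwitz,reznick}.
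\item Ghasemi and Marshall later treated more general constraints \cite{gm13,gm25}. Their \cite[Theorem 3.1]{gm25} has the simplest earlier proof known to us. It concerns a different but equivalent program, for which the reduction to the global bound is shorter. The global bound is again quoted from \cite{gm12}.
\item Iliman and de Wolff \cite[Theorems 3.1 and 3.4]{idw} generalized the global bound, replacing sums of squares by their characterization of nonnegative circuit polynomials. Constraints are again handled by applying the global bound to a Lagrangian; see \cite[Section 5]{idw} and \cite{didw}.
\end{itemize}

{\bf Contribution.} We verify the bound directly, for one feasible point of the program and one point of the ball. The unknowns attached to a non-square term $f_\alpha\x^\alpha$ determine $2d$ nonnegative numbers whose geometric mean is $|f_\alpha\x^\alpha|/2d$. Comparing this with their arithmetic mean and summing over $\alpha$ gives the theorem. Terms of degree $2d$ and of lower degree are treated together, and no case distinction on the signs of the coefficients of the $x_i^{2d}$ is needed. The whole argument is in \S\ref{proof}, which uses no result from the papers above.

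Neither the theorem nor the one-term estimate (\ref{term}) is new. The estimate is the sufficiency half of the nonnegativity criterion in \cite[Theorem 2.3]{fk}. Its derivation from the arithmetic--geometric mean inequality is well known; see for example \cite{gk}, and \cite[Lemma 4.2]{gm25} for the case $\x=(1,\dots,1)$. Adding such estimates is the idea behind the certificates of \cite{fk,gm12,idw,cs,mcw}. What this note adds is the observation that the program of \cite{glm} can be read, as it stands, as a sum of these estimates, so that the intermediate theorems and programs can all be dropped.

\section{Main result}

\subsection*{Notation and definitions}

Fix $n,d\ge1$ and a polynomial $f=\sum_\alpha f_\alpha\x^\alpha\in\R[\x]$ of degree at most $2d$ in $\x=(x_1,\dots,x_n)$. Write $|\alpha|=\sum_i\alpha_i$, and let $f_{2d,i}$ be the coefficient of $x_i^{2d}$. Let $\Delta$ be the set of exponents $\alpha$, other than those of $1,x_1^{2d},\dots,x_n^{2d}$, for which $f_\alpha\x^\alpha$ is not a square in $\R[\x]$. In particular $f_\alpha\ne0$ for $\alpha\in\Delta$. Since squares are nonnegative,
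\begin{equation}\label{drop}
f(\x)\ \ge\ f(0)+\sum_{i=1}^n f_{2d,i}\,x_i^{2d}-\sum_{\alpha\in\Delta}|f_\alpha\x^\alpha|,\qquad \x\in\R^n.
\end{equation}

To each $\alpha\in\Delta$ attach a vector of unknowns $\z_\alpha=(z_{\alpha,i})\in[0,\infty)^n$, with $z_{\alpha,i}=0$ exactly when $\alpha_i=0$, and write $\z=(\z_\alpha)_{\alpha\in\Delta}$. Put
\[
\Big(\frac{\z_\alpha}{\alpha}\Big)^{\alpha}:=\prod_{i:\,\alpha_i>0}\Big(\frac{z_{\alpha,i}}{\alpha_i}\Big)^{\alpha_i},
\]
and denote the reciprocal of this number by $(\alpha/\z_\alpha)^\alpha$. Finally, set
\[
t_\alpha:=\Big[\Big(\frac{f_\alpha}{2d}\Big)^{2d}\Big(\frac{\alpha}{\z_\alpha}\Big)^{\alpha}\Big]^{1/(2d-|\alpha|)}\ \text{ if }|\alpha|<2d,
\qquad t_\alpha:=1\ \text{ if }|\alpha|=2d,
\]
\[
C(\z):=\sum_{\alpha\in\Delta}(2d-|\alpha|)\,t_\alpha .
\]
Only the exponents with $|\alpha|<2d$ contribute to $C(\z)$.

\subsection*{Problem statement}

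Given $M>0$, we seek a lower bound for
\[
f_{*,M}:=\min_{\x\in B_M}f(\x),\qquad\text{where } B_M:=\Big\{\x\in\R^n:\sum_{i=1}^n x_i^{2d}\le M\Big\}.
\]
The ball is invariant under permutations of the variables, so we number them in such a way that $f_{2d,1}\ge\dots\ge f_{2d,n}$.

\subsection*{Main result}

\begin{thm}[{\cite[Theorem 2.4]{glm}}]\label{thmain}
Let $f\in\R[\x]$ have degree at most $2d$ and let $M>0$. Let $\rho_M$ be the optimal value of the following geometric program in $\z$ and $\u\in(0,\infty)^n$:
\begin{equation}\label{gp}
\left\{\begin{array}{cll}
\dis\inf_{\z,\u}& Mu_1+C(\z)&\\[3mm]
\mbox{\rm s.t.}&\dis\sum_{\alpha\in\Delta}\frac{z_{\alpha,i}}{u_i}\le1,& i=1,\dots,n,\\[5mm]
&\dis\Big(\frac{2d}{f_\alpha}\Big)^{2d}\Big(\frac{\z_\alpha}{\alpha}\Big)^{\alpha}=1,&\alpha\in\Delta,\ |\alpha|=2d,\\[4mm]
(*)&\dis\frac{f_{2d,1}}{u_1}\le1,&\\[4mm]
(**)&\dis\frac{u_i}{u_{i-1}}+\frac{f_{2d,i-1}-f_{2d,i}}{u_{i-1}}\le1,& i=2,\dots,n.
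\end{array}\right.
\end{equation}
Then
\[
f_{*,M}\ \ge\ f_{{\rm gp},M}:=f(0)+Mf_{2d,1}-\rho_M.
\]
\end{thm}

The proof is given in \S\ref{proof}. The numbering of the variables serves only to make $(**)$ a posynomial constraint. Constraint $(*)$ is posynomial if $f_{2d,1}>0$ and vacuous otherwise. The program is always feasible: take $z_{\alpha,i}=\alpha_i|f_\alpha|/2d$ and $u_i=f_{2d,i}+\lambda$ with $\lambda$ large.

The one inequality used in the proof is itself a special case of the theorem.

\begin{exm}
Let $n=2d$ and $f=\sum_i x_i^{2d}-2d\,x_1\cdots x_{2d}$. The point with all $z_{\alpha,i}$ and all $u_i$ equal to $1$ is feasible, and its objective value is $M$. The theorem therefore gives $f\ge0$ on every $B_M$. This is the arithmetic--geometric mean inequality for $2d$ numbers.
\end{exm}

\section{Comparison with other bounds}

The proof of Theorem \ref{thmain} does not depend on this section. We include it because the original proof also identifies $f_{{\rm gp},M}$ with a Lagrangian bound, and \cite{glm} uses that fact in its comparisons. The identification can be recovered in a few lines.

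\subsection*{Comparison with the bound of Ghasemi and Marshall}

The global bound of \cite{gm12} is $f_{\rm gp}:=f(0)-\inf C(\z)$. Here $\z$ ranges over the points that satisfy the equality constraints of (\ref{gp}) and $\sum_\alpha z_{\alpha,i}\le f_{2d,i}$ for all $i$, and $\inf\emptyset=\infty$. That $f\ge f_{\rm gp}$ on $\R^n$ can be read off from (\ref{sum}) below. Put $f_\lambda:=f-\lambda(M-\sum_i x_i^{2d})$.

\begin{proposition}[{\cite[Section 5]{glm}}]\label{lagr}
$f_{{\rm gp},M}=\sup_{\lambda\ge0}\,(f_\lambda)_{\rm gp}$. In particular, $f_{{\rm gp},M}\ge f_{\rm gp}$.
\end{proposition}

\begin{proof}
We argue as in \cite[Theorem 3.1]{gm25}. The polynomials $f_\lambda$ and $f$ have the same set $\Delta$ and the same coefficients on it. So the right side is the supremum of $f(0)-M\lambda-C(\z)$ over the pairs $(\z,\lambda)$ that satisfy the equality constraints, $\lambda\ge0$, and $\sum_\alpha z_{\alpha,i}\le f_{2d,i}+\lambda$ for all $i$. The left side is the supremum of $f(0)-M(u_1-f_{2d,1})-C(\z)$ over the feasible points of (\ref{gp}).

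By $(*)$ and (\ref{chain}) below, a feasible point $(\z,\u)$ gives such a pair, of the same value, with $\lambda=u_1-f_{2d,1}$. Conversely, given such a pair and $\delta>0$, the numbers $u_i=f_{2d,i}+\lambda+\delta$ are positive and give a feasible point whose value is smaller by $M\delta$. Let $\delta\to0$.
\end{proof}

\subsection*{Comparison with the bound of Lasserre}

Let $f^{(0)}_{{\rm sos},M}$ be the supremum of the $r\in\R$ for which $f_\lambda-r$ is a sum of squares for some $\lambda\ge0$. If $\deg g\le2d$ and $r<g_{\rm gp}$, then $g-r$ is a sum of squares; see \cite[Theorem 3.1]{gm12} and \cite[Theorem 2.1]{gm13}. With Proposition \ref{lagr} this gives $f^{(0)}_{{\rm sos},M}\ge f_{{\rm gp},M}$, as in \cite[Proposition 3.2]{glm}. This comparison is separate from Theorem \ref{thmain}. It does use the sums of squares theory, and we claim no simplification of it.

\section{Proof of Theorem \ref{thmain}}\label{proof}

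Recall that nonnegative numbers $a_1,\dots,a_m$ with mean $A$ satisfy $a_1\cdots a_m\le A^m$. (This is trivial if $A=0$. If $A>0$, follow P\'olya and multiply the inequalities $a_j/A\le e^{a_j/A-1}$.)

Fix a feasible point $(\z,\u)$ of (\ref{gp}) and a point $\x\in\R^n$. For $\alpha\in\Delta$, consider the following $2d$ nonnegative numbers:
\[
\frac{z_{\alpha,i}}{\alpha_i}\,x_i^{2d}\ \text{ taken $\alpha_i$ times (for each $i$ with $\alpha_i>0$)},
\qquad t_\alpha\ \text{ taken $2d-|\alpha|$ times}.
\]
Their product is
\[
t_\alpha^{\,2d-|\alpha|}\Big(\frac{\z_\alpha}{\alpha}\Big)^{\alpha}(\x^\alpha)^{2d}=\Big(\frac{f_\alpha\x^\alpha}{2d}\Big)^{2d},
\]
by the definition of $t_\alpha$ if $|\alpha|<2d$ and by the equality constraint if $|\alpha|=2d$. Their sum is at least $2d$ times their geometric mean, that is,
\begin{equation}\label{term}
|f_\alpha\x^\alpha|\ \le\ \sum_{i=1}^n z_{\alpha,i}\,x_i^{2d}+(2d-|\alpha|)\,t_\alpha .
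\end{equation}
Substituting these estimates in (\ref{drop}) gives
\begin{equation}\label{sum}
f(\x)\ \ge\ f(0)-C(\z)-\sum_{i=1}^n\Big(\sum_{\alpha\in\Delta}z_{\alpha,i}-f_{2d,i}\Big)x_i^{2d}.
\end{equation}
With denominators cleared, the first constraint of (\ref{gp}) and the constraints $(**)$ give, for every $i$,
\begin{equation}\label{chain}
\sum_{\alpha\in\Delta}z_{\alpha,i}-f_{2d,i}\ \le\ u_i-f_{2d,i}\ \le\ \cdots\ \le\ u_1-f_{2d,1},
\end{equation}
and $(*)$ says that $u_1-f_{2d,1}\ge0$. Hence, for $\x\in B_M$,
\[
f(\x)\ \ge\ f(0)-C(\z)-M(u_1-f_{2d,1})\ =\ f(0)+Mf_{2d,1}-\big(Mu_1+C(\z)\big).
\]
Taking the minimum over $\x\in B_M$ and the supremum over feasible $(\z,\u)$ yields $f_{*,M}\ge f(0)+Mf_{2d,1}-\rho_M$. \qed

\begin{thebibliography}{99}
\bibitem{cs}
V. Chandrasekaran, P. Shah. {\em Relative entropy relaxations for signomial optimization}, arXiv:1409.7640.
\bibitem{didw}
M. Dressler, S. Iliman, T. de Wolff. {\em An approach to constrained polynomial optimization via nonnegative circuit polynomials and geometric programming}, arXiv:1602.06180.
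\bibitem{fk}
C. Fidalgo, A. Kova\v{c}ec. {\em Positive semidefinite diagonal minus tail forms are sums of squares}, Math. Z. {\bf 269} (2011), pp. 629--645.
\bibitem{gk}
M. Ghasemi, S. Kuhlmann. {\em The cone generated by positive semidefinite mean polynomials}, arXiv:2608.22739.
\bibitem{glm}
M. Ghasemi, J.B. Lasserre, M. Marshall. {\em Lower bounds on the global minimum of a polynomial}, Comput. Optim. Appl. {\bf 57} (2014), pp. 387--402. Numbering as in arXiv:1209.3049.
\bibitem{gm12}
M. Ghasemi, M. Marshall. {\em Lower bounds for polynomials using geometric programming}, SIAM J. Optim. {\bf 22}(2) (2012), pp. 460--473.
\bibitem{gm13}
M. Ghasemi, M. Marshall. {\em Lower bounds for a polynomial on a basic closed semialgebraic set using geometric programming}, arXiv:1311.3726.
\bibitem{gm25}
M. Ghasemi, M. Marshall. {\em Lower bound for a polynomial on a product of hyperellipsoids using geometric programming}, arXiv:2510.03105.
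\bibitem{hurwitz}
A. Hurwitz. {\em \"Uber den Vergleich des arithmetischen und des geometrischen Mittels}, J. Reine Angew. Math. {\bf 108} (1891), pp. 266--268.
\bibitem{idw}
S. Iliman, T. de Wolff. {\em Lower bounds for polynomials with simplex Newton polytopes based on geometric programming}, arXiv:1402.6185.
\bibitem{lasserre}
J.B. Lasserre. {\em Global optimization with polynomials and the problem of moments}, SIAM J. Optim. {\bf 11}(3) (2001), pp. 796--817.
\bibitem{mcw}
R. Murray, V. Chandrasekaran, A. Wierman. {\em Signomial and polynomial optimization via relative entropy and partial dualization}, arXiv:1907.00814.
\bibitem{reznick}
B. Reznick. {\em Forms derived from the arithmetic-geometric inequality}, Math. Ann. {\bf 283} (1989), pp. 431--464.
\end{thebibliography}
\end{document}
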